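\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,bbm}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\oR}{\overline{R}}
\newcommand{\post}{\widehat{\rho}_\lambda}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimal rates for reduced-rank prediction of multiple binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies low-rank linear prediction of $q$ binary responses from $p$ common covariates observed on $n$ units. Under a margin assumption and a condition on the hinge risk, Mai (2023) bounded the misclassification risk of a Gibbs posterior by $2.5$ times the optimal risk, plus a remainder involving the norms of the design and of the parameter. We give a Gibbs posterior whose bound has leading constant one, requires no hinge condition and involves no norm. For every rank $k\ge3$ and every margin constant, we determine the minimax excess risk up to numerical factors. In particular, a logarithmic factor in front of $k(p+q)/(nq)$ is necessary. We also determine the minimax excess risk for new units, which contains an additional term $p/n$ that low rank does not reduce. The fast rate nevertheless extends to new units when the decision boundaries of the responses are sufficiently different.
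\end{abstract}

\paragraph*{Keywords:} binary responses, low-rank predictors, Gibbs posterior, oracle inequality, minimax rate.

\section{Introduction}

Reduced rank regression links several responses to a common set of covariates through a coefficient matrix of low rank. For real-valued responses its prediction error is well understood: with $n$ units, $p$ covariates, $q$ responses and rank $k$, the error per entry is of order $k(p+q)/(nq)$, with no logarithmic factor \cite{bunea}. For binary responses, the likelihood methods of \cite{luo,park} come with bounds on the estimation error in a logistic model.

The misclassification risk $R$ was analyzed directly by Mai \cite{mai}, following the approach of \cite{cottet} to 1-bit matrix completion. Let $M^B$ minimize $R$, and let $\oR$ be its risk and $r^*$ its rank. Suppose that a margin assumption holds with constant $C$, and that the empirical hinge risk of $M^B$ is at most twice its empirical error. Theorem 1 of \cite{mai} states that, with probability at least $1-2\epsilon$, a hinge-loss Gibbs posterior has integrated risk at most
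\begin{equation}\label{eq:mai}
2.5\,\oR+\Xi_C\,\frac{r^*(p+q+2)\log\Big(1+\frac{q\|X\|_F\|M^B\|_F\sqrt{np}}{\sqrt{(p+q)r^*}}\Big)+\log(1/\epsilon)}{nq}.
\end{equation}

This result leaves three questions. First, it does not give consistency in the presence of noise. Indeed, the rule that repeats the observed responses already has expected risk at most $2\oR$. Second, no lower bound indicates which parts of the remainder are needed. Third, the proof treats the $nq$ losses as independent, which is appropriate for a fixed design. When the aim is to predict for a new unit, there are only $n$ independent covariate vectors, each shared by all the responses.

Several related works bound an excess risk. The bounds of \cite{mai24} require a bounded surrogate loss whose risk grows quadratically in the parameter. Those of \cite{wang} concern the loss that defines the posterior, such as the squared or logistic loss. The hinge-loss bounds of \cite{acl} for matrix completion assume that the matrix of optimal \emph{signs} has low rank, which is much stronger than low rank of the scores. Closest to our upper bound are \cite{srebro}, which counts the sign patterns of low-rank matrices, and \cite{mn,zh}, which treat Vapnik--Chervonenkis (VC) classes under bounded noise. For a known rank and $C\ge2$, these works lead one to expect the rate of Theorem~\ref{th:main}. They do not determine the minimax risk of the present problem. Like the recent optimal learners of \cite{hwx,mqz}, they also concern independent labelled examples, and so do not answer the third question.

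In this work, we answer the three questions. We replace \eqref{eq:mai} by an inequality with leading constant one under the margin assumption alone. We prove a matching lower bound for every rank $k\ge3$, uniformly in the dimensions and in $C$, including the nearly noiseless range. For new units, we show that the minimax rate increases by exactly $p/n$. We then identify a property of the distribution under which $n$ units still give the rate $k(p+q)/(nq)$, up to a logarithm. Our estimators use the zero-one loss, and we make no claim that they can be computed efficiently.

Section~\ref{sc:method} contains the problem, the estimator and the results, first for a fixed design and then for new units. Section~\ref{sc:disc} discusses what remains open. The proofs are in Appendix~\ref{sc:proof}.

\section{Problem and method}\label{sc:method}

\subsection{Problem statement}

Let $X\in\mathbb{R}^{n\times p}$ be a fixed matrix with nonzero rows $x_1^\top,\dots,x_n^\top$, and let $Y\in\{-1,1\}^{n\times q}$ have independent entries. Put $N=nq$. A matrix $M=[M^{(1)},\dots,M^{(q)}]\in\mathbb{R}^{p\times q}$ predicts $Y$ by $\sign(XM)$, where $\sign(0)=1$. Let $\cM$ be the set of matrices for which $XM$ has no zero entry. For $M\in\cM$, the empirical risk and the risk are
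\[
r(M)=\frac1N\sum_{i,j}\ind_{(Y_{ij}(XM)_{ij}<0)},\qquad R(M)=\E\, r(M).
\]
The risk of an arbitrary $n\times q$ sign matrix is defined in the same way. Let $M^B$ minimize $R$ over $\cM$, and put $\oR=R(M^B)$ and $r^*=\rank M^B$. Restricting to $\cM$ loses nothing. If zeros of $XM$ count as errors, then a small perturbation removes them and strictly lowers the risk.

We use the margin assumption of \cite{mt}, in the form adopted in \cite{mai}.

\begin{assume}[Margin assumption]\label{as:margin}
There is a constant $C>1$ such that, for all $M\in\cM$,
\[
\frac1N\sum_{i,j}\E\Big[\big(\ind_{(Y_{ij}(XM)_{ij}<0)}-\ind_{(Y_{ij}(XM^B)_{ij}<0)}\big)^2\Big]\le C\,[R(M)-\oR].
\]
\end{assume}

Let $H(M,T)$ be the number of entries at which $\sign(XM)$ and $\sign(XT)$ differ. The left-hand side above equals $H(M,M^B)/N$. If the assumption holds with constant $1$, it holds with every $C>1$. Throughout, we write
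\[
\beta=\log\frac{C+1}{C-1},\qquad d_k=k(p+q),\qquad \psi_k=d_k\log\Big(e+\frac{N}{C^2d_k}\Big).
\]
The sequence $\psi_k$ is increasing. Since $C=\coth(\beta/2)$, we have
\begin{equation}\label{eq:beta}
2\le C\beta\le2+\beta .
\end{equation}
The letters $c$ and $K$ denote positive numerical constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$. The numerical constants $A,A_1,A_2$ are fixed in the proofs.

\subsection{Estimation procedure}

The risk depends on $M$ only through $\sign(XM)$. A sign pattern can occupy an arbitrarily small volume in parameter space, so we place the prior on the patterns themselves. For each pattern realized in $\cM$, select, measurably in $X$, one matrix of smallest rank in $\cM$ that realizes it. On the resulting finite set $\cM_0$, define
\[
\pi(M)\propto\exp(-AC\psi_{\rank M}),\qquad
\post(M)\propto\exp[-\lambda r(M)]\,\pi(M),\qquad \lambda=NC\beta .
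\]
This is a Gibbs posterior in the sense of \cite{catoni}. As in \cite{mai}, it uses $C$ but not $r^*$.

\subsection{Theoretical results}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:margin} hold. For any $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\int R\,d\post\le\oR+\min_{M\in\cM}\Big\{4[R(M)-\oR]+K\,\frac{\psi_{\rank M}+\log(1/\epsilon)}{N\beta}\Big\}.
\]
In particular, on the same event,
\[
\int R\,d\post\le\oR+K\,\frac{r^*(p+q)\log\Big(e+\frac{nq}{C^2r^*(p+q)}\Big)+\log(1/\epsilon)}{nq\,\log\frac{C+1}{C-1}}.
\]
\end{theorem}

\begin{remark}
In comparison with \eqref{eq:mai}, the factor $2.5$ becomes $1$, and both the hinge condition and the norms disappear. The factor $1/\beta$ is at most $C/2$ and tends to zero as $C\to1$. The first inequality also covers an $M^B$ of full rank whose risk is nearly attained by a matrix of low rank.
\end{remark}

We now turn to optimality. Let $\mathfrak{R}_k(X)$ be the minimax expected excess risk for the design $X$. The supremum is over the laws of $Y$ that satisfy Assumption~\ref{as:margin} with $\rank M^B\le k$. The infimum is over all rules, possibly randomized, that return a sign matrix. Put
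\[
\Phi_k=\min\Big\{C-1,\ \sqrt{\frac{d_k}{N}},\ \frac{\psi_k}{N\beta}\Big\}.
\]

\begin{theorem}\label{th:minimax}
For every $X$, $k\ge1$ and $C>1$, we have $\mathfrak{R}_k(X)\le K\Phi_k$. If $3\le k\le\min(p,q)$ and $p\le n$, then
\[
\sup_X\mathfrak{R}_k(X)\asymp\Phi_k .
\]
The lower bound holds even when $Y$ is obtained by flipping the entries of $\sign(XM^B)$ independently with a common, known probability.
\end{theorem}

\begin{remark}
The third term gives the order of $\Phi_k$ whenever $1+d_k/N\le C\le\sqrt{N/d_k}$. Theorem~\ref{th:main} is thus optimal in $n,p,q,k$ and $C$ throughout this range. For independent examples, a logarithm of this form appears in the lower bound of \cite{mn} for sufficiently rich VC classes, but with a factor $1-1/C$ that leaves a gap at low noise.
\end{remark}

The design used for the lower bound is special. The next result shows that a logarithm is also needed for every design in general position, and hence almost surely for a standard Gaussian design. This differs from the case of real-valued responses.

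\begin{corollary}\label{co:generic}
Suppose that $n\ge p$ and that any $p$ rows of $X$ are linearly independent. If $4\le k\le\min(p,q)$ and $2\le C\le\sqrt{pq/d_k}$, then
\[
\mathfrak{R}_k(X)\ge c\,\frac{Ck(p+q)}{nq}\log\Big(e+\frac{\min(p,q)}{C^2k}\Big).
\]
\end{corollary}

When $C$ is unknown, one can use a comparison rule in the spirit of \cite{kolt}. For $u>0$, put
\[
\delta_u(t,k)=A_1\sqrt{t\,[\,d_k\log(e+N/t)+u\,]},\qquad \delta_u(0,k)=0 .
\]
Call $M\in\cM_0$ \emph{admissible} if $N[r(M)-r(T)]\le\delta_u(H(M,T),\rank T)$ for all $T\in\cM_0$. Every minimizer of $r$ in $\cM_0$ is admissible. Let $\widetilde M$ be an admissible matrix of smallest rank.

\begin{proposition}\label{pr:adapt}
Let $\epsilon\in(0,1)$ and $u=\log(1/\epsilon)$. With probability at least $1-\epsilon$, and without any margin assumption,
\[
R(\widetilde M)\le\oR+K\sqrt{\frac{r^*(p+q)+u}{nq}} .
\]
On the same event, $R(\widetilde M)\le\oR+KC(\psi_{r^*}+u)/N$ for every $C$ for which Assumption~\ref{as:margin} holds.
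\end{proposition}

For $C\ge2$, the second bound has the order given by Theorem~\ref{th:main}. The first improves Proposition 3 of \cite{mai}, which has leading term $2\oR$, a logarithmic factor, and $r^*$ in place of $\sqrt{r^*}$.

\subsection{Dealing with new units}

Suppose now that the rows $(x_i,y_i)$ of $(X,Y)$ are independent copies of a pair $(x,y)$. Let $P$ be the law of $x$, and put $\mu_j(x)=\E[y^j\mid x]$. In this section we assume that the Bayes classifier is linear and that the noise is bounded in the sense of \cite{mn}.

\begin{assume}\label{as:new}
Given $x$, the responses $y^1,\dots,y^q$ are independent. There are $C>1$ and a matrix $M^B$ with columns $m_1,\dots,m_q$ such that, almost surely, $x^\top m_j\ne0$ and $\mu_j(x)\sign(x^\top m_j)\ge1/C$ for all $j$.
\end{assume}

Conditionally on $X$, Assumption~\ref{as:margin} then holds with the same $M^B$ and $C$. The excess risk of a classifier $F:\mathbb{R}^p\to\{-1,1\}^q$ on a new unit is
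\[
\mathcal{E}(F)=\frac1q\sum_{j=1}^q\Big[\mathbb{P}\big(y^j\ne F_j(x)\big)-\mathbb{P}\big(y^j\ne\sign(x^\top m_j)\big)\Big].
\]
We write $\mathcal{E}(M)$ when $F(x)=\sign(M^\top x)$.

\begin{theorem}\label{th:new}
Let $3\le k\le\min(p,q)$, $p\le n$ and $C>1$. Over the laws that satisfy Assumption~\ref{as:new} with $\rank M^B\le k$,
\[
\inf_{\widehat F}\ \sup\ \E\,\mathcal{E}(\widehat F)\asymp\frac pn+\Phi_k .
\]
\end{theorem}

The upper bound is attained by the majority vote of three fixed-design estimators, trained on disjoint sets of units. Such a vote was shown to be optimal for one noiseless response in \cite{maj}. We adapt that argument to predictors that err on the training sample, with errors weighted by $|\mu_j|$.

\begin{remark}
Low rank reduces the cost $\Phi_k$ of the noise, but not the cost $p/n$ of locating a boundary between the observed points. The example that gives $p/n$ is noiseless, and its $M^B$ has rank one and zero hinge risk. Therefore \eqref{eq:mai} cannot be read as a bound for new units.
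\end{remark}

In that example, all the responses have the same boundary. To measure how much two boundaries overlap, put $D_j(w)=\{x:\sign(x^\top w)\ne\sign(x^\top m_j)\}$ and
\[
\gamma_{jl}=\sup_{w,w'\ne0}\frac{P(D_j(w)\cap D_l(w'))}{P(D_j(w))\,P(D_l(w'))},\qquad\text{with } 0/0=0 .
\]

\begin{theorem}\label{th:diverse}
Let Assumption~\ref{as:new} hold, and let $n\ge2$ and $k\ge\rank M^B$ be integers. Put
\[
\Gamma=\frac{n}{A_2C^2kp\log N},\qquad \kappa=1+\max_j\#\{l\ne j:\gamma_{jl}>\Gamma\}.
\]
\begin{enumerate}
\item[(i)] With probability at least $1-4e^{-kp}$ over the data and a draw $\widehat M$ from $\post$,
\[
\mathcal{E}(\widehat M)\le K\Big[\frac{\psi_k}{N\beta}+\frac{k(q+\kappa p)\log N}{N}\Big].
\]
\item[(ii)] If $x\sim\mathcal{N}(0,\Sigma)$ with $\Sigma$ invertible, then $\gamma_{jl}\le13\,(1-\varrho_{jl}^2)^{-1/2}$, where $\varrho_{jl}$ is the correlation of $x^\top m_j$ and $x^\top m_l$.
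\item[(iii)] Let $3\le k\le p$, let $\kappa_0\le q/k$ be a positive integer, and let $n$ be large enough in terms of $p,q,k,C$. For every estimator $\widehat F$ there is a noiseless model with $x\sim\mathcal{N}(0,I_p)$, $\rank M^B\le k$ and $\kappa\le\kappa_0$ in which $\mathcal{E}(\widehat F)\ge c\,k\kappa_0p/N$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator uses neither $k$, $\kappa$ nor $P$. For Gaussian covariates whose $|\varrho_{jl}|$, $j\ne l$, are bounded away from one, we have $\kappa=1$ once $n$ exceeds a multiple of $C^2kp\log N$. The excess risk on new units is then at most $KCk(p+q)\log(N)/(nq)$, although only $n$ covariate vectors were observed. By Theorem~\ref{th:new}, no distribution-free bound can give this rate. Part (iii) shows that the linear dependence on $\kappa$ is necessary.
\end{remark}

\section{Discussion and conclusion}\label{sc:disc}

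We have determined the minimax excess risk of reduced-rank prediction of binary responses, both on the observed design and for new units. The two rates differ by $p/n$. This additional term can be avoided when few responses have nearly the same decision boundary.

Some questions remain. Our upper bounds hold for every rank, but the matching lower bounds require rank at least three, and we have not determined the exact rates for ranks one and two. We do not know whether the factor $\log N$ in Theorem~\ref{th:diverse} is needed, and we have not treated missing responses. Finally, our posterior is defined on sign patterns, so the Langevin algorithm of \cite{mai} does not apply to it, and we report no numerical study. It would be useful to identify designs for which these rates can be attained in polynomial time.

\appendix
\section{Proofs}\label{sc:proof}

We write
\[
H(M)=H(M,M^B),\qquad Z(M)=N[r(M)-r(M^B)],\qquad \Delta(M)=\E Z(M).
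\]
Thus $0\le\Delta\le H$, and Assumption~\ref{as:margin} reads $H\le C\Delta$. We use the following published results.
\begin{itemize}
\item \emph{Warren \cite{warren}.} If $m\ge d$, then $m$ polynomials of degree at most two in $d$ real variables take at most $(8em/d)^d$ sign vectors with no zero coordinate.
\item \emph{Haussler \cite{haussler}.} A subset of $\{-1,1\}^N$ of VC dimension at most $V$, whose points are at Hamming distance at least $t\in[1,N]$ from one another, has at most $e(V+1)(2eN/t)^V$ points.
\item \emph{Dudley's inequality \cite[Theorem 8.1.6]{versh}.} Let a centered process $G$ have sub-Gaussian increments, with a numerical constant, on a finite metric space with diameter $D$ and covering numbers $\mathcal{N}(v)$. With probability at least $1-2e^{-w}$, we have $\max_{s,t}|G_s-G_t|\le K\big(\int_0^D\sqrt{\log\mathcal{N}(v)}\,dv+D\sqrt w\big)$.
\end{itemize}
We also use the elementary inequality
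\begin{equation}\label{eq:log}
\log(e+tz)\le(1+\log t)\log(e+z)\le2\sqrt t\,\log(e+z),\qquad t\ge1,\ z\ge0 .
\end{equation}

The first lemma is the counting argument of \cite{srebro}, with covariates.

\begin{lemma}\label{le:count}
On any $m$ pairs $(x,j)$, the maps $(x,j)\mapsto\sign(x^\top M^{(j)})$ with $\rank M\le k$ take at most $(8e\max\{1,m/d_k\})^{d_k}$ sign vectors. Their VC dimension is less than $8d_k$. Moreover, for a numerical constant $K_1$,
\begin{equation}\label{eq:kraft}
\sum_{M\in\cM_0}\exp(-K_1C\psi_{\rank M})\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Write $M=UV^\top$, where $U$ and $V$ have $k$ columns. Each score $x^\top M^{(j)}$ is a quadratic polynomial in $d_k$ variables. Choose one pair $(U,V)$ for each sign vector. Adding a sufficiently small positive constant to all the polynomials preserves these sign vectors and removes the zeros. Warren's bound gives the first claim when $m\ge d_k$, and the claim is trivial otherwise. No $8d_k$ pairs are shattered, because $64e<2^8$. Finally, by \eqref{eq:log} with $t=C^2$, the number of matrices of rank $k$ in $\cM_0$ is at most $2^{-k}\exp(K_1C\psi_k)$.
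\end{proof}

\begin{lemma}\label{le:chain}
For a suitable $A_1$ and any $u>0$, with probability at least $1-e^{-u}$,
\[
|Z(M)-\Delta(M)|\le\delta_u(H(M),\rank M)\qquad\text{for all }M\in\cM .
\]
Moreover, for all $t\ge0$, $k\ge1$ and $C>1$,
\begin{equation}\label{eq:delta}
\delta_u(t,k)\le\frac{t}{4C}+KC(\psi_k+u).
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
Z(M)-\Delta(M)=-\frac12\sum_{i,j}(Y_{ij}-\E Y_{ij})\big[\sign(XM)_{ij}-\sign(XM^B)_{ij}\big].
\]
By Hoeffding's lemma, this process has sub-Gaussian increments for the metric $\sqrt{H(\cdot,\cdot)}$ on sign patterns. Consider the patterns with $\rank M\le k$ and $H(M)\le t$, together with that of $M^B$. This set has diameter at most $\sqrt{2t}$. By Lemma~\ref{le:count} and Haussler's bound, $\log\mathcal{N}(v)\le Kd_k\log(e+N/v^2)$. Dudley's inequality and \eqref{eq:log} show that, with probability at least $1-2e^{-w}$, the process is bounded on this set by
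\[
K\sqrt{t\,[\,d_k\log(e+N/t)+w\,]}.
\]
Apply this with $t=2^{-l}N$ and $w=u+k+l+2$, for all $k\ge1$ and $l\ge0$. The failure probabilities sum to at most $e^{-u}$, and $k+l+2\le Kd_k\log(e+2^l)$. If $H(M)\ge1$, choosing $t\in[H(M),2H(M))$ gives the first claim. If $H(M)=0$, both sides vanish.

The function $\delta_u$ is increasing in $t$. For $t\le C^2d_k$ it is therefore at most $A_1C\sqrt{d_k(\psi_k+u)}\le A_1C(\psi_k+u)$. For $t>C^2d_k$ it is at most $A_1\sqrt{t(\psi_k+u)}\le t/(4C)+A_1^2C(\psi_k+u)$.
\end{proof}

\begin{lemma}\label{le:offset}
Under Assumption~\ref{as:margin}, there is a numerical constant $K_2$ such that, for any $u>0$, with probability at least $1-e^{-u}$,
\[
\beta\,[\Delta(M)/2-Z(M)]\le K_2(\psi_{\rank M}+u)\qquad\text{for all }M\in\cM_0 .
\]
\end{lemma}

\begin{proof}
Suppose first that $\beta<3$, so that $C\beta\le5$ by \eqref{eq:beta}. For $M$ of rank $k$, Lemma~\ref{le:chain} gives
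\[
\Delta/2-Z\le\delta_u(H,k)-H/(2C)\le KC(\psi_k+u),
\]
which proves the claim.

Suppose now that $\beta\ge3$, so that $C<2$. Among the $H$ entries where $M$ and $M^B$ disagree, let $Q$ be the number at which $M^B$ errs. Then $Z=H-2Q$, and
\[
\E Q=\frac{H-\Delta}{2}\le\eta H,\qquad\text{where }\eta=\frac{1-1/C}{2}=\frac1{1+e^\beta}.
\]
By independence and the arithmetic-geometric mean inequality, $\E e^{\beta Q}\le[1+\eta(e^\beta-1)]^H\le2^H$. Since $\Delta/2-Z\le2Q-H/2$, we get
\[
\E\exp\Big\{\frac\beta2(\Delta/2-Z)\Big\}\le(2e^{-\beta/4})^H\le1 .
\]
Sum these inequalities with the weights in \eqref{eq:kraft} and apply Markov's inequality. With probability at least $1-e^{-u}$, every $M\in\cM_0$ satisfies $\frac\beta2(\Delta/2-Z)\le2K_1\psi_{\rank M}+u$.
\end{proof}

\subsection{Proof for Theorem~\ref{th:main}}

Take $A=K_1+K_2+1$, and fix $T\in\cM_0$ and $u>0$. With probability at least $1-e^{-u}$,
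\begin{equation}\label{eq:single}
\beta Z(T)\le2\beta\Delta(T)+2u .
\end{equation}
Indeed, if $C\le2$, then $Z\le H\le2\Delta$. If $C>2$, then $C\beta<4$, and Hoeffding's inequality gives $Z\le\Delta+\sqrt{2Hu}\le2\Delta+Cu/2$ with the stated probability.

Put $\Xi=2\beta\Delta(T)+A\psi_{\rank T}+(K_2+2)u$. Bound the normalizing constant of $\post$ from below by the term of $T$. When \eqref{eq:single} and the event of Lemma~\ref{le:offset} hold, we obtain
\begin{align*}
\post(M)&\le\exp\big\{-C\,[\beta Z(M)+A\psi_{\rank M}-\beta Z(T)-A\psi_{\rank T}]\big\}\\
&\le\exp\big\{-C\,[\beta\Delta(M)/2+(K_1+1)\psi_{\rank M}-\Xi]\big\}.
\end{align*}
Thus, by \eqref{eq:kraft}, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:moment}
\int\exp\big\{C\,[\beta\Delta(M)/2+\psi_{\rank M}-\Xi]\big\}\,\post(dM)\le1 .
\end{equation}
Jensen's inequality gives $\int\Delta\,d\post\le2\Xi/\beta$. The minimum in the theorem is attained at a nonrandom element of $\cM_0$. Take this element as $T$, and take $u=\log(2/\epsilon)$. The term $\log2$ is absorbed by $\psi_{\rank T}\ge2$. \qed

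\subsection{Proof for Theorem~\ref{th:minimax}}

\paragraph{Upper bound.}
We use one estimator for each term of $\Phi_k$. Integrating Theorem~\ref{th:main} over $\epsilon$ shows that a draw from $\post$ has expected excess risk at most $K\psi_k/(N\beta)$.

A minimizer of $r$ among the matrices of rank at most $k$ has $Z\le0$. By Lemma~\ref{le:chain}, it has $\Delta\le\delta_u(N,k)$ with probability at least $1-e^{-u}$. Its expected excess risk is therefore at most $K\sqrt{d_k/N}$.

Finally, a minimizer $M$ of $r$ over $\cM$ satisfies $\Delta(M)\le H(M)\le N[r(M)+r(M^B)]\le2Nr(M^B)$. Its expected excess risk is at most $2\oR$. Assumption~\ref{as:margin} at $-M^B$ gives $1\le C(1-2\oR)$, and hence $2\oR\le C-1$.

\paragraph{A family of low-rank patterns.}
For the lower bound, set
\[
(s,g)=\begin{cases}(\lfloor(k-1)/2\rfloor,\ q)&\text{if }q\ge p,\\ (\lfloor(p-1)/2\rfloor,\ \lfloor k/3\rfloor)&\text{if }q<p.\end{cases}
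\]
In both cases $2s+1\le p$, $g\le q$, $\min(2s+1,3g)\le k$ and $d_k/40\le sg\le d_k$. Take $s$ disjoint sets of $a=\lfloor n/s\rfloor$ rows and $g$ disjoint sets of $b=\lfloor q/g\rfloor$ columns. Their products are $sg$ rectangles, each with $m=ab$ entries. We have $m\ge2$, $sgm\ge N/4$ and $m\asymp N/d_k$.

Let $L_0\in[1,m]$, to be chosen later. Put $a_1=\min(a,\lfloor L_0\rfloor)$, $b_1=\lfloor L_0/a_1\rfloor$ and $L=a_1b_1$. Then $1\le b_1\le b$ and $L_0/2\le L\le L_0$. Within each row set form $\lfloor a/a_1\rfloor$ groups of $a_1$ rows, and within each column set form $\lfloor b/b_1\rfloor$ groups of $b_1$ columns. Call the product of a row group and a column group a \emph{cell}. Each rectangle contains
\[
J=\lfloor a/a_1\rfloor\lfloor b/b_1\rfloor\ge\frac{m}{4L_0}
\]
cells of $L$ entries. Label the row groups by distinct positive integers, and do the same for the column groups. Rows and columns in no group receive the label $0$. Let $t_i$ and $v_j$ be the labels of row $i$ and column $j$. As in the treatment of halfspaces in \cite{mn}, we use points on the moment curve:
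\[
x_i=(1,t_i,\dots,t_i^{p-1})^\top .
\]

Choose at most one cell in each rectangle. We claim that, for some $M\in\cM$ of rank at most $k$, the matrix $XM$ is negative exactly on the chosen cells. Fix a column set; columns outside all the sets are handled with the last one. For $l=1,\dots,s$, let $(t^{(l)},v^{(l)})$ be the labels of the cell chosen in row set $l$, or $(-l,1)$ if none is chosen. Let $U(t)=\prod_l(t-t^{(l)})$, and let $V$ be the polynomial of degree less than $s$ with $V(t^{(l)})=v^{(l)}$ for all $l$. For $j$ in the column set, let $M^{(j)}$ be the coefficient vector of
\[
t\longmapsto U(t)^2+(v_j-V(t))^2-\tfrac12 .
\]
This polynomial has degree $2s\le p-1$. Since the labels are integers, its value at $t_i$ is $-1/2$ if $(t_i,v_j)=(t^{(l)},v^{(l)})$ for some $l$, and is at least $1/2$ otherwise. Only the first $2s+1$ rows of $M$ can be nonzero. Within each column set, the polynomials lie in the span of $U^2+V^2$, $V$ and $1$. Hence $\rank M\le\min(2s+1,3g)\le k$, as claimed.

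\paragraph{Reduction to testing.}
We may assume that $C\le\sqrt m$. Indeed, lowering $C$ to $\sqrt m$ shrinks the model, $\Phi_k\asymp m^{-1/2}$ at $C=\sqrt m$, and $\Phi_k\le Km^{-1/2}$ for all $C$. Put $h=1/C$ and $w=mh^2\ge1$. It suffices to prove a lower bound of order
\begin{equation}\label{eq:target}
\min\Big\{C-1,\ \frac{\log(ew)}{m\beta}\Big\}.
\end{equation}

Let $Y_{ij}=\xi_{ij}\sign(XM)_{ij}$, where the $\xi_{ij}$ are independent signs with mean $h$. The excess risk of a sign matrix is $h/N$ times its Hamming distance to $\sign(XM)$. In particular, Assumption~\ref{as:margin} holds with $M^B=M$. Independently in each rectangle, choose no cell with probability $1/2$ and each cell with probability $1/(2J)$.

Fix a rectangle and condition on the choices in the others. Let $\mathbb{P}_0$ be the law of the data when no cell is chosen, and $\mathbb{P}_\nu$ the law when cell $\nu$ is chosen. Put $\Lambda_\nu=d\mathbb{P}_\nu/d\mathbb{P}_0$. Let $z_\nu$ be the fraction of cell $\nu$ that a given rule declares negative. Its expected number of wrong signs in the rectangle is at least
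\[
\frac L2\sum_{\nu=1}^J\Big[\E_0z_\nu+\frac1J\E_\nu(1-z_\nu)\Big]
=\frac L{2J}\sum_{\nu=1}^J\E_\nu\Big[\frac{J}{\Lambda_\nu}z_\nu+1-z_\nu\Big]\ge\frac{L\tau}{2},
\]
where $\tau=\E_1\min(1,J/\Lambda_1)$. Summing over the rectangles, we find that the average excess risk is at least
\begin{equation}\label{eq:bayes}
\frac{hL_0\tau}{16m}.
\end{equation}
Under $\mathbb{P}_1$, the variable $\log\Lambda_1$ is $\beta$ times a sum of $L$ independent signs with mean $h$. Using Chebyshev's inequality for the second statement, we have
\begin{equation}\label{eq:lr}
\log\Lambda_1\le\beta L,\qquad \mathbb{P}_1\big(\log\Lambda_1\le\beta(hL+2\sqrt L)\big)\ge3/4 .
\end{equation}

\paragraph{Choice of the cell size.}
There are three cases. In the first two, $C<2$ and $h>1/2$.
\begin{itemize}
\item Let $\beta\ge3$ and $\log m\ge2\beta$. Take $L_0=\log(m)/(2\beta)$. Then $J/\Lambda_1\ge\sqrt m/(4L_0)\ge1$, so $\tau=1$, and \eqref{eq:bayes} is at least $c\log(ew)/(m\beta)$.

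\item Let $\beta\ge3$ and $\log m<2\beta$. Take $L_0=1$, so that $J=m$ and $\tau\ge\min(1,me^{-\beta})$. Then \eqref{eq:bayes} is at least $c\min(1/m,e^{-\beta})$. Here $\log(ew)\le3\beta$ and $e^{-\beta}\ge(C-1)/3$.

\item Let $\beta<3$, so that $2h\le\beta\le5h$. Take $L_0=\max\{1,\log(ew)/(20h^2)\}$, which is at most $m$. If $L_0=1$, then $\tau\ge e^{-3}$. Otherwise,
\[
\beta(hL+2\sqrt L)\le10h^2L+5\le\tfrac12\log(ew)+5,\qquad J\ge\frac{5w}{\log(ew)}\ge\sqrt{ew},
\]
and so $\tau\ge\frac34e^{-5}$. In both situations, $hL_0\ge\log(ew)/(10\beta)$.
\end{itemize}
In every case, \eqref{eq:bayes} is at least a numerical multiple of \eqref{eq:target}. \qed

\begin{proof}[\bf Proof of Corollary~\ref{co:generic}]
Apply the preceding construction with $(n,p,k)$ replaced by $(p-1,p-1,k-1)$. It gives a finite family of $(p-1)\times q$ score matrices $W$ of rank at most $k-1$. Let $X_1$ consist of the first $p-1$ rows of the given design, and let $X_1^+$ be a right inverse. Choose $v\ne0$ with $X_1v=0$. By general position, $x_i^\top v\ne0$ for $i\ge p$.

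The matrix $M=X_1^+W+t\,v\mathbf{1}^\top$ has rank at most $k$, and $X_1M=W$. For large $t$, the signs in the remaining rows of $XM$ do not depend on $W$, so these rows carry no information about $W$. The lower bound just proved, multiplied by $(p-1)/n$, gives
\[
\mathfrak{R}_k(X)\ge c\,\frac pn\min\Big\{C-1,\ \sqrt{\frac{d_k}{pq}},\ \frac{d_k}{pq\beta}\log\Big(e+\frac{pq}{C^2d_k}\Big)\Big\}.
\]
In the stated range of $C$, the third term gives the order of the minimum, and $\beta\asymp1/C$. It remains to note that $pq/d_k\asymp\min(p,q)/k$.
\end{proof}

\subsection{Proof for Proposition~\ref{pr:adapt}}

Replace $M^B$ by its representative in $\cM_0$, whose rank is at most $r^*$, and work on the event of Lemma~\ref{le:chain}. For every $T$, we have $-Z(T)\le\Delta(T)-Z(T)\le\delta_u(H(T),\rank T)$. Thus $M^B$ is admissible, and $\rank\widetilde M\le r^*$. Admissibility of $\widetilde M$ gives $Z(\widetilde M)\le\delta_u(H(\widetilde M),r^*)$. Applying Lemma~\ref{le:chain} to $\widetilde M$, we get
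\[
\Delta(\widetilde M)\le2\delta_u(H(\widetilde M),r^*).
\]
The first claim follows from $H\le N$. Under Assumption~\ref{as:margin}, inequality \eqref{eq:delta} bounds the right-hand side by $\Delta(\widetilde M)/2+KC(\psi_{r^*}+u)$, which gives the second claim. \qed

\subsection{Proof for Theorem~\ref{th:new}}

Write $Pf$ for the mean of $f$ and $P_nf$ for its empirical mean. For a matrix $M$, put $f_j=|\mu_j|\ind_{D_j(M^{(j)})}$. Under Assumption~\ref{as:new}, with $\Delta$ computed conditionally on $X$,
\begin{equation}\label{eq:two}
\mathcal{E}(M)=\frac1q\sum_jPf_j,\qquad \frac{\Delta(M)}N=\frac1q\sum_jP_nf_j .
\end{equation}
The first formula holds for any classifier, with its own disagreement sets. The next lemma is a version of the shifted symmetrization of \cite{lrs,zh}.

\begin{lemma}\label{le:sym}
Let $z_1,\dots,z_n$ be i.i.d., and let $\mathcal{G}$ be a class of functions with values in $[0,1]$. Let $\Pi$ be the number of distinct vectors $(g(z_i))_{i\le n}$ with $g\in\mathcal{G}$. Then $W=\sup_gn(Pg-3P_ng)$ satisfies
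\[
\E W\le4\,\E\log\Pi,\qquad \E e^{W/4}\le\E\,\Pi .
\]
\end{lemma}

\begin{proof}
Let $(z_i')$ be an independent copy of the sample, and let $(\sigma_i)$ be independent uniform signs. Put $V=\sup_g\sum_i(2\sigma_i-1)g(z_i)$. Let $\varphi$ be convex and increasing. Jensen's inequality, the exchange of $z_i$ and $z_i'$ when $\sigma_i=-1$, and convexity give
\begin{align*}
\E\varphi(W)&\le\E\varphi\Big(\sup_g\sum_i[g(z_i')-3g(z_i)]\Big)\\
&=\E\varphi\Big(\sup_g\sum_i[(2\sigma_i-1)g(z_i')+(-2\sigma_i-1)g(z_i)]\Big)\le\E\varphi(2V).
\end{align*}
Since $e^{-t/2}\cosh t\le1$ on $[0,1]$, we have $\E_\sigma e^{V/2}\le\Pi$, and hence $\E_\sigma V\le2\log\Pi$. Take $\varphi(t)=t$ and $\varphi(t)=e^{t/4}$.
\end{proof}

\paragraph{Upper bound.}
Take three disjoint sets of $n'=\lfloor n/3\rfloor\ge n/5$ units. On each, independently, run the estimator from the proof of Theorem~\ref{th:minimax} that corresponds to the smallest term of $\Phi_k$. Let $\widehat F$ be the coordinatewise majority vote of the three classifiers.

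Let $\widehat M$ be one of the three estimators, and fix $j$. Put $\widehat D=D_j(\widehat M^{(j)})$, $\chi(x)=\mathbb{P}(x\in\widehat D)$ and $e_j=\E P_{n'}(|\mu_j|\ind_{\widehat D})$. By \eqref{eq:two} and Theorem~\ref{th:minimax}, we have $q^{-1}\sum_je_j\le K\Phi_k$.

For $v\in(0,1]$, let $w_v=|\mu_j|\ind_{(\chi\ge v)}$, which is a nonrandom function. Attach to each $x_i$ a Bernoulli variable $\zeta_i$ with mean $w_v(x_i)$, conditionally independent of everything else. Apply Lemma~\ref{le:sym} to the functions $(x,\zeta)\mapsto\zeta\ind_{D_j(w)}(x)$. The sets $D_j(w)$ form a class of VC dimension at most $p$, so Sauer's lemma gives $\Pi\le[e(1+\sum_i\zeta_i/p)]^p$. By Jensen's inequality,
\[
v\,Pw_v\le P(w_v\chi)=\E P(w_v\ind_{\widehat D})\le3e_j+\frac{4p}{n'}\Big[1+\log\Big(1+\frac{n'Pw_v}{p}\Big)\Big].
\]
Using $\log(1+z)\le vz/8+\log(8/v)$ and rearranging, we get $v\,Pw_v\le6e_j+(8p/n')\log(8e/v)$. Consequently,
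\[
P(|\mu_j|\chi^2)=\int_0^12v\,Pw_v\,dv\le12e_j+Kp/n .
\]
At a point $x$, the vote differs from $\sign(x^\top m_j)$ with probability at most $3\chi(x)^2$. Averaging over $j$ gives $\E\,\mathcal{E}(\widehat F)\le K(\Phi_k+p/n)$.

\paragraph{Lower bound.}
It suffices to obtain each term separately. Let $x$ equal each of the first $p-1$ coordinate vectors with probability $1/n$, and the last coordinate vector otherwise. Let $M^B=\sigma\mathbf{1}^\top$ with $\sigma$ uniform on $\{-1,1\}^p$, and let the responses be noiseless. At a coordinate vector absent from the sample, every rule errs on each response with probability $1/2$. The average excess risk is thus at least
\[
\frac{p-1}{2n}\Big(1-\frac1n\Big)^n\ge\frac{p-1}{8n}.
\]

For the term $\Phi_k$, use the family from the proof of Theorem~\ref{th:minimax}, and let $P$ be the empirical law of the rows of its design. The excess risk of a classifier is then the fixed-design excess risk of its predictions on those rows. The derivation of \eqref{eq:bayes} is unchanged, except that the number of observations in a cell is now $b_1$ times a binomial variable with parameters $(n,a_1/n)$. An integer mean of a binomial law is also its median \cite{kb}, so this number is at most $L$ with probability at least $1/2$. Conditionally on any such value, \eqref{eq:lr} still holds. Hence each lower bound on $\tau$ is at worst halved. \qed

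\subsection{Proof for Theorem~\ref{th:diverse}}

\paragraph{Part (i).}
Conditionally on $X$, apply Markov's inequality to \eqref{eq:moment}, with $T$ the representative of $M^B$ and $u=kp\le\psi_k$. With probability at least $1-3e^{-kp}$,
\begin{equation}\label{eq:draw}
\beta\Delta(\widehat M)/2+\psi_{\rank\widehat M}\le K\psi_k .
\end{equation}
By \eqref{eq:log}, we have $\psi_{k'}\ge\frac12\sqrt{k'/k}\,\psi_k$ for $k'\ge k$. Thus \eqref{eq:draw} implies $\rank\widehat M\le k_1$, where $k_1$ is a fixed integer multiple of $k$. We now compare the two quantities in \eqref{eq:two}, uniformly over the matrices of rank at most $k_1$ with nonzero columns.

Join two responses $j\ne l$ by an edge if $\gamma_{jl}>\Gamma$. This graph has degrees less than $\kappa$. Following \cite{lovasz}, color its vertices with $s=\lceil q/p\rceil$ colors so as to minimize the number of monochromatic edges. Each vertex has at most $\kappa/s$ neighbors of its own color, since otherwise recoloring it would lower that number. Split the color classes into at most $2s$ blocks, each of at most $p$ responses, and put $\kappa'=1+\kappa/s$. This partition does not depend on the data.

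For a block $G$, let $f=\sum_{j\in G}f_j$. If $l=j$ or $l$ is a neighbor of $j$, we use $P(f_jf_l)\le Pf_j$. For the other pairs, $|\mu_j|,|\mu_l|\ge1/C$ gives $P(f_jf_l)\le\Gamma C^2\,Pf_j\,Pf_l$. Therefore
\begin{equation}\label{eq:second}
Pf^2\le(\kappa'+\Gamma C^2Pf)\,Pf .
\end{equation}

Only a lower bound on $P_nf$ is needed, so we may truncate $f$, as in the small-ball method \cite{mendelson}. Consider the functions $\min(f/t,1)$, with $t\in\{1,\dots,p\}$ and $\rank M\le k_1$. Lemma~\ref{le:count}, applied to matrices with $p$ columns, shows that they take at most $p(8en)^{2k_1p}$ vectors of values on the sample. Apply Lemma~\ref{le:sym}, Markov's inequality and a union bound over at most $2q$ blocks. With probability at least $1-e^{-kp}$, for all blocks and all such $t$ and $M$,
\[
P\min(f,t)\le3P_nf+t\theta,\qquad \theta=\frac{K_3kp\log N}{n},
\]
where $K_3$ is a numerical constant. Set $A_2=4K_3$, so that $\theta\Gamma C^2=1/4$.

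Take $t=\min\{p,\lceil\kappa'+\Gamma C^2Pf\rceil\}$. If $t=p$, then $\min(f,t)=f$. Otherwise, $(f-t)_+\le f^2/(4t)$ and \eqref{eq:second} give $P(f-t)_+\le Pf/4$. In either case,
\[
\tfrac34Pf\le3P_nf+\theta(2\kappa'+\Gamma C^2Pf),\qquad\text{and so}\qquad Pf\le6P_nf+4\kappa'\theta .
\]
Summing over the blocks and using \eqref{eq:two}, we obtain
\[
\mathcal{E}(M)\le\frac{6\Delta(M)}N+\frac{8(s+\kappa)\theta}{q}.
\]
Since $(s+\kappa)p\le q+2\kappa p$, the claim follows from \eqref{eq:draw}.

\paragraph{Part (ii).}
In this part and the next, $\pi$ denotes the usual constant. After a linear change of variables and a rescaling, $x$ is standard Gaussian and $m_j,m_l,w,w'$ are unit vectors. Let $\alpha$ be the angle between $m_j$ and $w$, and $\alpha'$ the angle between $m_l$ and $w'$. Then $P(D_j(w))=\alpha/\pi$ and $P(D_l(w'))=\alpha'/\pi$.

Project $x$ on a four-dimensional space containing the four vectors, adding independent coordinates if $p<4$. The normalized projection $z$ is uniform on the unit sphere of that space. On $D_j(w)$, we have $|z^\top m_j|\le|z^\top(m_j-w)|\le\alpha$. Likewise, $|z^\top m_l|\le\alpha'$ on $D_l(w')$. We may assume $|\varrho_{jl}|<1$. The projection of $z$ on the plane spanned by $m_j$ and $m_l$ is uniform on the unit disc. The two inequalities confine it to a parallelogram of area $4\alpha\alpha'(1-\varrho_{jl}^2)^{-1/2}$. Hence
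\[
P(D_j(w)\cap D_l(w'))\le\frac{4\pi}{\sqrt{1-\varrho_{jl}^2}}\,P(D_j(w))\,P(D_l(w')),
\]
and $4\pi<13$.

\paragraph{Part (iii).}
Form $k-2$ groups of $\kappa_0$ columns. The columns of group $l$ all equal a unit vector $v_l$. We draw the $v_l$ independently, with $v_l$ uniform on a maximal $\omega$-separated subset $\mathcal{V}_l$, for the angular distance, of the cap of radius $\pi/8$ around the $(l+2)$-th coordinate vector. A comparison of volumes gives $|\mathcal{V}_l|\ge(c/\omega)^{p-1}$ for small $\omega$. The remaining columns are fixed, pairwise nonparallel vectors in the plane of the first two coordinates. Then $\rank M^B\le k$. Except within a group, the quantities $1-\varrho_{jl}^2$ are bounded below independently of $n$ and of the $v_l$. By part (ii), $\kappa\le\kappa_0$ for large $n$.

Condition on $X$ and on the other groups. Almost surely, no $x_i$ is orthogonal to a point of $\mathcal{V}_l$. As $v_l$ varies, the data take at most
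\[
2\sum_{i<p}\binom{n-1}{i}\le2\Big(\frac{en}{p-1}\Big)^{p-1}
\]
values, which is the largest number of regions cut out by $n$ hyperplanes through the origin \cite{cover}. Take $\omega=c'p/n$, with a numerical constant $c'$ so small that $|\mathcal{V}_l|$ is at least twice this number. No rule can then identify $v_l$ with probability greater than $1/2$.

Two distinct points of $\mathcal{V}_l$ define classifiers that disagree with probability at least $\omega/\pi$. By the triangle inequality, a classifier whose average error on group $l$ is less than $\omega/(2\pi)$ identifies $v_l$. Thus the expected fraction of groups with average error at least $\omega/(2\pi)$ is at least $1/2$. This fraction is therefore at least $1/4$ with probability at least $1/3$, and in that event
\[
\mathcal{E}(\widehat F)\ge\frac{(k-2)\kappa_0}{4q}\cdot\frac{\omega}{2\pi}\ge c\,\frac{k\kappa_0p}{N}.
\]
The same probability bound holds for at least one fixed choice of the $v_l$. \qed

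\end{document}
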